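# Perfect Guidance Is Not Enough: Lower Bounds for Anytime Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of *online algorithms with unreliable guidance (OAG)* of Dallot, Emek, Gil, Pacut and Schmid, an algorithm must be competitive on every time interval, conditioned on its earlier answers. They obtain constant consistency for caching and uniform metrical task systems. We show that constant consistency fails beyond such single-scale problems, even for randomized algorithms that know the whole input and need not be robust. For *$k$-server on the line*, the consistency is $\Omega(\log k)$, whatever the additive constant. For *multi-option ski rental* with $K$ options and an additive constant independent of the prices, the optimal worst-case ratio is exactly $K$ at every level of guidance quality. One infinite price list has a $4$-competitive algorithm but no anytime competitive one. For *metrical task systems* on a hierarchically separated tree that branches at every node and has all leaves at the same depth, the optimal consistency with additive constant $d$ is $\Theta(1+L_d)$, where $L_d$ is the number of distinct distances above $d$.

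## 1 Introduction

Since the work of Lykouris and Vassilvitskii [11], learning-augmented online algorithms have been judged by (1) *consistency*, their ratio under perfect predictions; (2) *robustness*, their ratio under arbitrary predictions; and (3) *smoothness*, their behavior in between. Consistency alone is normally trivial, because an algorithm that is told an optimal solution can follow it.

The OAG model of Dallot et al. [7] makes two choices that matter here.

**Guidance.** Each request comes with a suggested answer. The suggestion is produced by a guide that knows the input, and it is corrupted with probability $\beta$.

**Anytime competitiveness.** The guarantee must hold on every interval, after every possible history, against an optimum that starts from that history.

In this model, their drop-or-trust-blindly (DTB) compiler gives constant consistency and logarithmic robustness for caching and uniform metrical task systems (MTS). They propose the compiler as a general method for online problems. This raises a question: *how far beyond uniform metrics is constant anytime consistency possible at all?*

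### 1.1 One Share per Scale

Following an optimal solution need not be anytime competitive. An expensive move that pays off later is unaffordable on the short interval that contains it, so it can be made only with small probability per step. On the other hand, a long interval forbids spending much more than $c$ times the price of the move while waiting for it, where $c$ is the competitive ratio.

Moves of each scale must therefore account for about a $1/c$ share of the total cost. We construct inputs on which many scales claim such a share simultaneously, so that $c$ is at least of the order of their number. The argument does not use uncertainty about the future.

### 1.2 Trusting in Proportion to Cost

Our upper bound for MTS replaces the fixed trust parameter of DTB by one that depends on the current request. The guidance is adopted with probability proportional to the cost of the cheapest answer divided by the cost of the suggested one. The guide takes turns serving the different scales. It must also ensure that a move made for a long interval does not ruin a short one.

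### 1.3 Our Technical Contributions

Table 1 summarizes the results. The lower bounds hold for every OAG algorithm, every guide and every $\beta\in[0,1]$. To our knowledge, they are the first lower bounds in this model that apply under perfect guidance.

| online problem | classical ratio, no guidance | anytime ratio, perfect guidance |
|---|---|---|
| ski rental, worst list of $K$ options | at most $e$ [15] | exactly $K$, for $d$ independent of the list |
| ski rental, $4^j$ days for price $2^j$, $j\ge0$ | at most $4$ | infinite, for every $d$ |
| MTS on an $n$-state hierarchy (Section 4) | $O(\log n)$ [3] | $\Theta(1+L_d)$ |
| $k$-server on the line | at most $k$ [5] | $\Omega(\log k)$, for every $d$ |

*Table 1. Here $d$ is the additive constant and $L_d$ is the number of distinct distances above $d$.*

The second row shows that no compiler can turn every competitive algorithm into an anytime competitive OAG algorithm. The last two rows limit how far the guarantees of [7] for uniform MTS and caching can be extended.

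### 1.4 Limitations

Our MTS upper bound is for ultrametrics and $\beta=0$. We claim no robustness for it, and its constants are large. We do not know whether the $k$-server bound is tight.

On a finite metric, following an optimal solution has anytime ratio $1$ if $d$ may be as large as the diameter. The MTS result is therefore a trade-off between the ratio and $d$. The results for $k$-server and for the infinite price list place no restriction on $d$.

## 2 Model

**Anytime Competitiveness.** An algorithm answers requests $\rho=(\rho_1,\dots,\rho_\ell)$ and pays a nonnegative cost at each step. For a sequence $\sigma$ of $s$ answers, let $\mathrm{Opt}(\sigma,t)$ be the least cost of serving requests $s+1,\dots,t$ after $\sigma$. Following [7], an algorithm is *anytime $(c,d)$-competitive* if

$$\mathbb E\big[\mathrm{cost}(s,t]\;\big|\;\text{the first $s$ answers are }\sigma\big]\le c\cdot \mathrm{Opt}(\sigma,t)+d \tag{1}$$

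for all $\rho$, all $0\le s<t\le \ell$, and all $\sigma$ that the algorithm may produce. For continuously distributed answers, (1) is required almost surely.

**The OAG Model.** A *guide* is a deterministic function that maps $\rho$ and the answers so far to a suggested answer. Independently at each step, with probability $\beta$, the suggestion is replaced by the corresponding entry of an adversarial sequence. An OAG algorithm sees the requests so far, its earlier answers and the current suggestion. Its *consistency* is its anytime ratio at $\beta=0$ with a suitable guide.

**Clairvoyant Algorithms.** A randomized algorithm is *clairvoyant* if it knows $\rho$ in advance. An OAG algorithm with any fixed guide, $\beta$ and corrupted sequence is a special case. All our lower bounds are for clairvoyant algorithms.

**Blocks.** A *block rule* cuts $(0,\ell]$ into consecutive nonempty intervals, so that the end of a block $(s,t]$ is determined by $\rho$ and the first $s$ answers. We write $\mathrm{Opt}(B)$ for the optimum of a block $B$ given the answers before it.

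**Lemma 1 (Blocks).** *For an anytime $(c,d)$-competitive algorithm, a block rule, and a stopping time $\theta\le\ell$ of the answer sequence,*

$$\mathbb E[\mathrm{cost}(0,\theta]]\le \mathbb E\sum_{B=(s,t]:\ s<\theta}\big(c\cdot\mathrm{Opt}(B)+d\big).$$

*Proof.* The first $s$ answers determine whether $s<\theta$, whether a block starts at $s$, and where that block ends. Apply (1) to it and sum over $s$. These blocks cover $(0,\theta]$. ∎

## 3 Multi-Option Ski Rental

A price list consists of options, each with a duration and a positive price. Each request is a day of skiing. The algorithm may buy any passes on any day, and they start on that day. Every day must be covered by a pass.

**Theorem 2.**

1. *For every list of $K$ options, some online algorithm without guidance is anytime $(K,0)$-competitive.*
2. *For every $c<K$ and every $d$, there is a list of $K$ options for which no clairvoyant algorithm is anytime $(c,d)$-competitive.*
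3. *Consider the list offering $4^j$ days at price $2^j$ for every integer $j\ge0$. It has a deterministic $4$-competitive online algorithm, but no clairvoyant algorithm is anytime $(c,d)$-competitive for any finite $c$ and $d$.*

The proof is in Appendix B.

**Square-root prices.** Both lower bounds follow from one inequality. When price grows as the square root of duration, a pass is useful only for blocks of roughly its own length.

**Lemma 3.** *Let $A>0$ and let $M\ge2$ be an integer. Suppose the options are $M^{2i}$ days at price $AM^i$, where $i$ ranges over a set of nonnegative integers containing $0,\dots,K-1$. Every anytime $(c,d)$-competitive clairvoyant algorithm satisfies*

$$c+\frac dA\ \ge\ K\cdot\frac{M-1}{M+1}.$$

## 4 Metrical Task Systems

Let $S$ be a finite set of states with distances $|xy|$ and initial state $x_0$. At step $u$, a task $r_u:S\to\mathbb R_{\ge0}$ arrives. The algorithm chooses a state $x_u$ and pays $|x_{u-1}x_u|+r_u(x_u)$.

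A *hierarchy* is a rooted tree whose leaves, all at depth $L$, are the states, and whose internal nodes have at least two children. Leaves have level $0$. Two states whose lowest common ancestor has level $j$ are at distance $D_j$, where $D_1>0$ and $D_{j+1}\ge2D_j$. Uniform metrics are the case $L=1$. Let $L_d=|\{j:D_j>d\}|$.

**Theorem 4.** *Fix a hierarchy and $d\ge0$. Every anytime $(c,d)$-competitive clairvoyant algorithm has $c\ge\max\{1,L_d/2-1\}$. Conversely, some OAG algorithm is anytime $(O(1+L_d),d)$-competitive at $\beta=0$.*

For example, on the binary hierarchy with $n$ states and $D_j=2^j$, the optimal consistency is $\Theta(\log n)$ for every $d\le\sqrt n$. The upper bound follows from a statement about all ultrametrics.

**Theorem 5.** *Let $K\ge1$ and $\delta\ge0$, and let $S$ be a finite ultrametric with at most $K$ distinct distances above $\delta$. Some OAG algorithm is anytime $(O(K),O(K\delta))$-competitive at $\beta=0$. The hidden constants are absolute.*

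The proofs for this section are in Appendix C. We now describe the algorithm and state the lemmas behind Theorem 5.

**Preliminaries.** Round all positive distances up to powers of $4$ and replace $\delta$ by $4\delta$. This preserves the hypothesis and changes costs by a factor of at most $4$.

A *cluster* is a closed ball of radius at least $\delta$, and $D_C$ is the diameter of a cluster $C$. Clusters that intersect are nested, and each state lies in at most $h=K+1$ of them. A state outside $C$ has the same distance to all states of $C$, and this distance is at least $4D_C$.

Let $W_s(x,T)$ be the least cost of serving tasks $s+1,\dots,T$ from $x$. Joining an optimal path from another state gives

$$W_{s'}(y,T)\le|xy|+W_s(x,T)\qquad(s\le s'\le T). \tag{2}$$

**The algorithm.** At step $u$, let $g_u$ be a cheapest answer and let $\mu_u$ be its cost. Let $\kappa_u$ be the cost of the guidance $\gamma_u$, and put $\lambda=6h$. The algorithm *adopts* $\gamma_u$ with probability

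$$p_u=\min\{1,\lambda\mu_u/\kappa_u\},$$

where $p_u=1$ if $\kappa_u=0$. Otherwise it *rejects* the guidance and answers $g_u$.

The *effort* of the step is $e_u=\min\{\mu_u,\kappa_u/\lambda\}$. We have $p_u\kappa_u=\lambda e_u$, and $\mu_u=e_u$ whenever $p_u<1$. Given the past, the expected cost of the step is therefore at most $(\lambda+1)e_u\le7he_u$.

**The guide.** The guide keeps a stack of *goals* $(C,T)$, each consisting of a cluster and a horizon. Initially the stack holds only $(S,\ell)$. Each cluster $C$ with $D_C>0$ has a counter, initially zero.

At step $u$, the guide suggests the first answer of an optimal path for $W_{u-1}(x_{u-1},T)$, where $T$ is the horizon of the top goal. After seeing $x_u$, it does the following.

1. It clears the counters of the clusters that do not contain $x_u$. It adds $e_u$ to the counter of each cluster that contains $x_{u-1}$ and $x_u$ but not $\gamma_u$.
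2. For each $C$ whose counter has reached $D_C$, from largest to smallest, it resets the counter and pushes $(C,T)$. Here $T\in[u,\ell]$ is maximal with $W_u(x_u,T)\le2D_C$.
3. It deletes all goals with horizon at most $u$.

Thus, after enough failed attempts to leave a cluster, the guide helps the algorithm to make progress inside it. The guide is a deterministic function of the input and the answers, as the model requires.

**Lemma 6 (Confinement).**

1. *The clusters on the stack decrease strictly from bottom to top. While $(C,T)$ is on the stack, all states and suggestions lie in $C$, and $W_u(x_u,T)\le3D_C$ unless it is the initial goal.*
2. *If $p_u<1$, then $|x_{u-1}g_u|<|x_{u-1}\gamma_u|$.*

**Visits to a cluster.** Fix $s<t$, a history up to time $s$, and a cluster $C\ni x_s$. Suppose a *reference path* $y_s,\dots,y_t\in C$ serves tasks $s+1,\dots,t$ at cost at most $w$. Put $b=w+D_C$. Then

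$$W_u(x,t)\le b\qquad(x\in C,\ s\le u\le t). \tag{3}$$

Let $\theta$ be the first time in $(s,t]$ with $x_\theta\notin C$, or $t$ if there is none. We call $(s,\theta]$ the *visit*. A step of the visit is *outward* if $\gamma_u\notin C$, and *inward* otherwise. Let $E_{\rm out}$ and $E_{\rm in}$ be the total efforts of the two kinds of steps. A goal is *large* if it is the initial goal or its cluster strictly contains $C$, and *small* otherwise.

**Lemma 7 (Outward Effort).** *In every execution, $E_{\rm out}\le3b$.*

**Lemma 8 (Cost of a Visit).** *Let $q\ge1$. Suppose that, in every execution, at most $q$ large goals are either on top at a step of the visit or pushed at a time in $(s,\theta)$. Then the expected cost of the visit is at most $98qb+42h\,\mathbb E[E_{\rm out}]$.*

**After a long move.** These lemmas bound the cost until the algorithm leaves the neighborhood of the optimal path. Applying the same bound again afterwards would lose a second factor of $h$. The next lemma avoids this loss.

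**Lemma 9 (No Second Exit).** *Let $w=W_s(x_s,t)$, use an optimal path as the reference, and let $C$ be the ball of radius $\max\{\delta,2w\}$ around $x_s$. Suppose the visit ends at $\theta<t$ with a move of length $D$. Then the top goal at step $\theta$ has horizon greater than $t$, and all suggestions in $(\theta,t]$ lie in the ball $C'$ of radius $D$ around $x_\theta$.*

## 5 The $k$-Server Problem on the Line

There are $k$ servers on $\mathbb R$, and each request is a point. The algorithm may move any of its servers, must end the step with a server on the request, and pays the total distance moved. The same problem on a uniform metric is caching.

**Theorem 10.** *For every initial configuration and every finite $d$, an anytime $(c,d)$-competitive clairvoyant algorithm for $k$-server on the line has $c\ge(\log_2k-2)/96$.*

The proofs for this section are in Appendix D.

**The algorithm controls the benchmark.** An algorithm can misplace servers deliberately, and so raise the optimum in (1) for many scales at once. We handle this by charging different scales to different ranges of server counts.

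**A tree on the line.** Choose $L$ with $2^{L-1}\le k<2^L$, and let $M=\max\{2^{L+1},d\}$. Take a complete binary tree of depth $L$ with leaves at level $0$. The edge above a level-$j$ node is a segment of length $a_j=M^{j+1}$, and an infinite ray rises from the root. The height $H_j$ of level $j$ is at most $2M^j$, so $2^LH_j\le a_j$.

Map $\mathbb R$ onto this tree by a unit-speed walk that descends the ray, makes a depth-first tour, and ascends the ray again. Identify each leaf with its unique preimage. Distinct leaves are at least $2M$ apart.

For a point $p$ of the tree, let $I_p$ be the interval of reals mapped to $p$ or below it, and let $N_p$ be the number of servers in $I_p$. The edges below a node of level $j\ge1$ have total length at most $4a_{j-1}\le4H_j$. Hence

$$|I_p|\le 8\cdot\mathrm{height}(p). \tag{4}$$

**The input.** A *phase* of a leaf is one request to it. A phase of an internal node consists of $R$ repetitions of a phase of its left child followed by a phase of its right child. The input has $m$ *rounds*, each consisting of one phase of each child of the root.

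**Deficits.** Fix $0\le j<L$. Blocks of level $j$ start at boundaries between level-$j$ phases. Using the server counts at the start of the block, define for each level-$j$ node $v$

$$f_v=\int_{p\text{ above }v}(2^j-N_p)^+\,dp.$$

This is finite because $2^j\le k$. The *deficit* $f(B)$ of a block is the sum of $f_v$ over the distinct level-$j$ nodes whose phases it contains. The block ends with the first phase that brings its deficit to at least $a_j$, and it is then *complete*. If the input ends first, the block is *incomplete*.

**Lemma 11 (Block Optimum).** *A complete block has $\mathrm{Opt}(B)\le48f(B)$. An incomplete block of level $j$ has $\mathrm{Opt}(B)\le16a_j$.*

**Lemma 12 (Disjoint Charges).** *Fix an execution and a time $\theta$. Consider the blocks, of all levels, that end by time $\theta$ and in which the algorithm pays less than $R$. Their total deficit is at most $2\,\mathrm{cost}(0,\theta]$.*

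## 6 Conclusion

Anytime competitiveness has a price that perfect guidance does not remove. For multi-option ski rental and for MTS on hierarchies, that price is linear in the number of scales. Two questions remain open. Is consistency $O(\log k)$ achievable for $k$-server? And can Theorem 5 be extended from ultrametrics to all metrics, with $K$ replaced by $\log(2+\mathrm{diam}(S)/\delta)$?

## A Related Works

### A.1 Model Comparison

The model and the anytime criterion are due to Dallot et al. [7]. Guarantees on all intervals also appear in strongly adaptive learning [8], which Daniely and Mansour [9] brought to MTS and paging. Their interval guarantees are regret bounds that grow with the interval length and the diameter, and they are not conditioned on the algorithm's history. Online bounded analysis [2] also constrains an algorithm that knows the future, but on prefixes and in order to weaken the benchmark.

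The lower bounds of [4, 16] for learning-augmented MTS and $k$-server trade consistency against robustness. Ours assume no robustness.

### A.2 Problem-Specific Related Work

Multi-option ski rental with predictions is studied in [1, 15]. It is the parking permit problem [12, 6] with consecutive requested days. For parking permits, Meyerson [12] proved that the classical ratio is $\Theta(K)$ deterministically and $\Theta(\log K)$ with randomization. His deterministic lower bound, which also sums contributions over scales, is the closest precedent for our counting. It relies on adaptively chosen requests, whereas our inputs are fixed and known to a randomized algorithm.

The algorithm in Theorem 2(1) is Pitt's inverse-price rule [13]. Our adoption probability is in the spirit of the Harmonic algorithm [14]. Nested phases at separated scales are standard in server lower bounds [10]. For the classical randomized $k$-server ratio, a recent preprint [17] reports $O(\log^2k)$ on all metrics.

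## B Proofs for Multi-Option Ski Rental

### B.1 Proof of Lemma 3

Let $X$ be the total cost on $\ell$ days. A pass costs $A$ times the square root of its duration, so $X\ge A\sqrt\ell$. By (1), $\mathbb E X$ is finite.

Fix $0\le j<K$. For a block starting at $s$, let $z$ be the maximum of $s$ and the last day covered so far. End the block at $z+M^{2j}$ and call it *complete*, unless this exceeds $\ell$, in which case end it at $\ell$. One pass bought on day $z+1$ suffices for the block, so $\mathrm{Opt}(B)\le AM^j$. If $n_j$ is the number of complete blocks, Lemma 1 gives

$$\mathbb EX\le(c+d/A)\,AM^j\,(\mathbb En_j+1). \tag{5}$$

The last $M^{2j}$ days of a complete block are covered by passes bought in that block. Summing over those passes, with $i$ denoting the option of each, we get $\sum\min\{M^{2i},M^{2j}\}\ge M^{2j}$. Multiplying by $AM^{-j}$ gives

$$\sum AM^i\cdot M^{-|i-j|}\ge AM^j.$$

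Since $\sum_{j\in\mathbb Z}M^{-|i-j|}=\frac{M+1}{M-1}$, it follows that $\sum_jAM^jn_j\le\frac{M+1}{M-1}X$. Summing (5) over $j$ yields

$$K\,\mathbb EX\le\Big(c+\frac dA\Big)\Big(\frac{M+1}{M-1}\,\mathbb EX+AM^K\Big).$$

Divide by $\mathbb EX$ and let $\ell\to\infty$. ∎

### B.2 Proof of Theorem 2

*Part 1.* Let the prices be $P_1,\dots,P_K$, and put $\eta=(\sum_i1/P_i)^{-1}$. On each uncovered day, buy one pass, choosing option $i$ with probability $\eta/P_i$. Each purchase has conditional expected cost $K\eta$.

Fix a history up to time $s$ and an optimal continuation up to time $t$. Every purchase day in $(s,t]$ lies in a pass of this continuation. Consider one such pass, of option $i$. Once the algorithm chooses option $i$ during this pass, it makes no further purchase before the pass expires. So it makes at most $P_i/\eta$ purchases during the pass in expectation, at expected cost at most $KP_i$. Summing over the passes of the continuation proves the claim.

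*Part 2.* Apply Lemma 3 to the options $0,\dots,K-1$, with $A$ and $M$ sufficiently large.

*Part 3.* Lemma 3 with $A=1$ and $M=2$ gives $c+d\ge K/3$ for every $K$, which is impossible.

For the classical bound, buy options $0,1,2,\dots$ in turn as they are needed. If the last option bought is $j$, then the cost is below $2^{j+1}$ and $\ell>4^{j-1}$. The optimum is at least $\sqrt\ell>2^{j-1}$. ∎

## C Proofs for Metrical Task Systems

### C.1 Proof of Lemma 6

*Part 1.* We use induction on $u$. Let $(C,T)$ be the top goal at step $u$, so $x_{u-1}\in C$. If it is the initial goal, then trivially $g_u,\gamma_u\in C$. Otherwise it was pushed at a state of $C$ with value at most $2D_C$, so (2) gives

$$\mu_u\le\kappa_u\le W_{u-1}(x_{u-1},T)\le3D_C.$$

Leaving $C$ costs at least $4D_C$, so again $g_u,\gamma_u\in C$. These states then lie in every cluster on the stack, and (2) gives the bound on $W$ for every pushed goal.

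A cluster pushed after step $u$ contains $x_u$ but not $\gamma_u$. It is therefore strictly inside $C$.

*Part 2.* Suppose $|x_{u-1}g_u|\ge|x_{u-1}\gamma_u|$. The ultrametric inequality gives $|g_u\gamma_u|\le\mu_u$. By the optimality of $\gamma_u$ and (2),

$$\kappa_u+W_u(\gamma_u,T)\le\mu_u+W_u(g_u,T)\le2\mu_u+W_u(\gamma_u,T).$$

Hence $\kappa_u\le2\mu_u$ and $p_u=1$. ∎

### C.2 Proof of Lemma 7

Let $o_u$ be the cost of the reference path at step $u$. During the visit, $e_u\le\mu_u\le D_C+o_u$. This proves the lemma when $D_C=0$.

Otherwise, split the outward steps into groups, ending a group whenever rule 2 resets the counter of $C$. The steps of a group other than its last have total effort below $D_C$. So a group with last step $u$ has effort at most $2D_C+o_u$.

Suppose one group ends at $u$ and the next begins at $u'$. A goal $(C,T)$ was pushed at time $u$, and Lemma 6 gives $u'>T$. By the maximality of $T$,

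$$2D_C<W_u(x_u,u')\le D_C+o_{u+1}+\dots+o_{u'}.$$

The intervals $(u,u']$ are disjoint, so there are at most $1+w/D_C$ groups. Therefore $E_{\rm out}\le2D_C+2w+w\le3b$. ∎

### C.3 Proof of Lemma 8

Define the *gain* of step $u$ as

$$G_u=W_{u-1}(x_{u-1},T)-W_u(x_u,T),$$

where $T$ is the top horizon at that step. An adoption has gain $\kappa_u$. By (2), a rejection has gain at least $-\mu_u=-e_u$. Thus

$$G_u\ge-e_u,\qquad \mathbb E[G_u\mid\text{past}]\ge(\lambda-1)e_u. \tag{6}$$

We bound the total gain in a fixed execution. Let $\theta'$ be the last inward step, or $s$ if there is none. By Lemma 6(2), an inward step cannot leave $C$. So all states up to time $\theta'$ lie in $C$.

Consider a goal $Q=(F,T)$ that is on top at some step in $(s,\theta']$. Let $u_0$ and $u_1$ be the first and last such steps. The gains made with $Q$ on top telescope to

$$W_{u_0-1}(x_{u_0-1},T)-W_{u_1}(x_{u_1},T) \tag{7}$$

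plus the net increase of $W_u(x_u,T)$ over each *interruption*. An interruption is a maximal run of steps between $u_0$ and $u_1$ with another goal on top.

If $Q$ is small, then (7) is at most $3D_F$ by Lemma 6. If $Q$ is large, then (7) is at most $w+2D_C\le2b$, because one can join the reference path, follow it until $u_1$, and move to $x_{u_1}$.

An interruption begins when goals are pushed onto $Q$. Let $F'$ be the largest cluster pushed at that time. All goals above $Q$ during the interruption have clusters inside $F'$, so the state remains in $F'$. By (2), the net increase is at most $\min\{D_{F'},D_C\}$. Charge it to the goal pushed for $F'$. Each goal is charged at most once in this way.

Altogether, each of at most $q$ large goals contributes at most $3b$, and a small goal with cluster $F$ contributes at most $4D_F$.

Next we bound the total diameter of the small goals. Those present at time $s$ have total diameter at most $\frac43D_C$. Each later push consumes at least $D_F$ from the counter of a cluster $F\subseteq C$. These counters hold at most $\frac43D_C$ in total at time $s$, and step $u$ adds at most $he_u$ to them. So the total diameter is at most $\frac83D_C+h(E_{\rm in}+E_{\rm out})$.

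Removing the outward steps by the first part of (6), we obtain

$$\sum_{u\text{ inward}}G_u\le(3q+11)b+4hE_{\rm in}+(4h+1)E_{\rm out}.$$

The past determines whether $u$ is an inward step of the visit. So, by (6), the left side has expectation at least $(\lambda-1)\mathbb E[E_{\rm in}]$. Since $\lambda-1-4h\ge h$,

$$h\,\mathbb E[E_{\rm in}]\le14qb+5h\,\mathbb E[E_{\rm out}].$$

The expected cost of the visit is at most $7h\,\mathbb E[E_{\rm in}+E_{\rm out}]$, which gives the stated bound. ∎

### C.4 Proof of Lemma 9

The move leaves $C$, so $D>2w$ and $D\ge4D_C$. Hence $b<\frac34D$. By (3), $\mu_\theta\le b<D$, so the move was an adoption.

Let $Q$ be the top goal at step $\theta$, let $T$ be its horizon, and put $V=W_\theta(x_\theta,T)$. Then

$$W_{\theta-1}(x_{\theta-1},T)\ge D+V. \tag{8}$$

Together with (3), this gives $T>t$. An adoption increases no counter, so nothing is pushed at time $\theta$.

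Suppose that $u\in(\theta,t]$ is the first step with $\gamma_u\notin C'$. By Lemma 6(2), the states $x_\theta,\dots,x_{u-1}$ lie in $C'$. Every goal pushed in this period has a cluster strictly inside $C'$, and so has diameter at most $D/4$. By Lemma 6(1), $Q$ must be on top at step $u$.

By both parts of Lemma 6, every move of length $D$ at a step in $(\theta,u)$ is an adoption with $Q$ on top. Such a move lowers the value $W_v(x_v,T)$ by at least $D$. All other moves in this period have length at most $D/4$. In an ultrametric, a run of such moves stays within $D/4$ of its start, so by (2) the run raises the value by at most $D/4$. Consequently,

$$W_{u-1}(x_{u-1},T)\le V+D/4.$$

Now start from $x_{\theta-1}$, join the reference path, and follow it through step $u-1$. This costs at most $b$. Then move to $\gamma_u$ and continue optimally until $T$. The state $\gamma_u$ is equally far from all states of $C'\supseteq C$, so this second part costs exactly $W_{u-1}(x_{u-1},T)$. Hence

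$$W_{\theta-1}(x_{\theta-1},T)\le b+V+D/4<V+D,$$

which contradicts (8). ∎

### C.5 Proof of Theorem 5

Fix $s<t$ and a history up to time $s$. Choose $w$, $C$ and the reference path as in Lemma 9. Then $b\le3w+\delta$.

Every cluster strictly containing $C$ has diameter greater than $b$. By (3), a large goal pushed in $(s,\theta)$ therefore has horizon at least $t$. All such goals are on the stack together, so there are at most $h$ of them. At most $h$ other goals are present at time $s$. Lemmas 7 and 8, with $q=2h$, bound the expected cost of the visit by $322hb$.

Suppose the visit ends at $\theta<t$ with a move of length $D$, and condition on the history up to $\theta$. Consider the visit to $C'$ that starts at $\theta$, using the remainder of the same reference path. By Lemma 9 it has no outward steps, so it lasts until $t$ and all goals pushed during it are small. No goal below the top goal of step $\theta$ reaches the top during it. Lemma 8 with $q=1$ bounds its expected cost by $98(w+D)\le147D$.

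The length $D$ is part of the cost of the first visit. So the expected cost of $(s,t]$ is at most $148\cdot322\,h(3w+\delta)$, which is $O(Kw+K\delta)$. ∎

### C.6 Proof of Theorem 4

*Upper bound.* For an integer $i\ge1$, at most $L_d+i$ distinct distances exceed $2^{-i}d$. Theorem 5 gives ratio $O(L_d+i)$ with additive constant $O((L_d+i)2^{-i}d)$. This additive constant is at most $d$ when $i=L_d+i_0$ for a sufficiently large absolute constant $i_0$.

*Lower bound.* Identify each node with the set of states below it, and fix $R\ge D_1$. A *phase* of a leaf is one task that costs $R$ at that leaf and $0$ elsewhere. A *sweep* of an internal node consists of one phase of each child. A phase of an internal node consists of $\lceil R/D_1\rceil$ sweeps.

An algorithm that remains inside a node during a sweep either moves or pays $R$, so it pays at least $D_1$. Hence remaining inside a node throughout its phase costs at least $R$.

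The input consists of $m$ phases of the root. Every solution costs at least $mR$, so letting $m\to\infty$ in (1) gives $c\ge1$. Let $X$ be the algorithm's total cost.

For each $j$ with $D_j>d$, we define blocks that start at boundaries between phases of level $j-1$. At the start of a block, let $C$ be the node of level $j-1$ that contains the current state. The block ends with the next phase of $C$ and is then *complete*. If there is no such phase, it ends with the input.

The optimum can stay in place at no cost and move to a sibling of $C$ when the phase of $C$ begins. So $\mathrm{Opt}(B)\le D_j$. If $n_j$ counts the complete blocks, Lemma 1 gives

$$\mathbb EX\le(c+1)D_j(\mathbb En_j+1). \tag{9}$$

In a complete block, the algorithm makes a move of length at least $D_j$ or pays at least $R$. A move of length $D_i$ accounts for at most one block for each $j\le i$, and $\sum_{j\le i}D_j\le2D_i$. For each $j$, at most $X/R$ blocks cost $R$ or more. Therefore

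$$\sum_jD_jn_j\le(2+2D_L/R)\,X.$$

Sum (9) over the $L_d$ values of $j$ and divide by $\mathbb EX$. Letting $m\to\infty$ and then $R\to\infty$ gives $L_d\le2(c+1)$. ∎

## D Proofs for the $k$-Server Problem

### D.1 Proof of Lemma 11

Fix a level-$j$ node $v$. For each server, let $y\ge0$ be the distance from $v$ to the lowest point $p$, at or above $v$, such that $I_p$ contains the server. By the definition of $f_v$, the $2^j$ smallest values of $y$ sum to $f_v$. By (4), a server is within $8(H_j+y)$ of every leaf of $v$. So these $2^j$ servers can cover all leaves of $v$ at cost at most $8(2^jH_j+f_v)$.

Call a node of the block *early* unless its phase is the one that completes the block. The early nodes have total deficit below $a_j$. The integrand of $f_v$ is integer-valued and does not increase upward. For an early node, it therefore vanishes from some interior point of the edge above $v$ onward.

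It follows that distinct early nodes use disjoint sets of servers. All their leaves can be covered simultaneously at cost at most $8(2^LH_j+a_j)\le16a_j$. This serves an incomplete block.

In a complete block, undo these moves before the last phase and then cover the leaves of the last node. The total cost is at most $32a_j+8(a_j+f(B))\le48f(B)$. ∎

### D.2 Proof of Lemma 12

We first show that if the algorithm pays less than $R$ in a phase of a level-$j$ node $v$, then $N_v\ge2^j$ after some step of that phase. This is immediate for $j=0$. For $j\ge1$, one of the $R$ repetitions costs less than $1$. It requests every leaf of $v$, so at its end each of these leaves has a server within distance $1$. These servers are distinct and lie in $I_v$.

Say that a point $p$ *crosses* an integer $i$ when a step takes $N_p$ from below $i$ to at least $i$. The map from the line to the tree is $1$-Lipschitz. So a server that moves distance $z$ changes its membership in $I_p$ only for a set of points $p$ of total length at most $z$. Hence

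$$\int(\text{number of crossings at $p$ by time }\theta)\,dp\le\mathrm{cost}(0,\theta]. \tag{10}$$

Consider one of the blocks in the lemma, of level $j$. By the proof of Lemma 11, the integrands of its deficits $f_v$ have disjoint supports. Let $p$ lie in one of these supports, with count $N<2^j$ at the start of the block.

During the block, $N_p$ reaches $2^j$. So $p$ crosses every integer in $(\max\{N,2^{j-1}\},2^j]$. There are at least $(2^j-N)/2$ such integers. Charge the integrand $2^j-N$ to these crossings, at most $2$ to each.

Blocks of the same level are disjoint in time, and different levels use disjoint ranges of integers. No crossing is charged twice, so (10) proves the lemma. ∎

### D.3 Proof of Theorem 10

Let $X$ be the total cost. Each round requests $2^L>k$ leaves, so it costs at least $1$. Hence $X\ge m$.

An offline algorithm can cover the $2^{L-1}\le k$ leaves of the relevant child of the root at the start of each of its phases. So the optimum is at most some number $U$ that does not depend on $R$. By (1), $\mathbb EX\le cU+d$.

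*Truncating the execution.* Put $Z_0=U+d+m$, and choose the integer $R$ so that $\ln(R/Z_0)>cU+d$. Since $\int_{Z_0}^R\Pr[X\ge z]\,dz\le cU+d$, some $Z\in[Z_0,R]$ satisfies

$$Z\cdot\Pr[X\ge Z]\le1. \tag{11}$$

Let $\theta$ be the first time at which the accumulated cost reaches $Z$, or $\ell$ if it never does. Put $Y=\mathrm{cost}(0,\theta]$. Then $m\le Y\le X$.

*Good blocks.* Call a block *good* if it is complete and the accumulated cost at its end is below $Z$. A good block has $f(B)\ge a_j\ge d$, so Lemma 11 gives $c\cdot\mathrm{Opt}(B)+d\le(48c+1)f(B)$. By Lemma 12, the good blocks of all levels contribute at most $(96c+2)Y$ in total to the sums in Lemma 1.

*Other blocks.* At each level $j$, at most one block starts before $\theta$ and is not good. There are two cases.

- If $X<Z$, this block is incomplete and contributes at most $(16c+1)a_j$.
- If $X\ge Z$, its optimum is at most $Z+U$, since one can return to the initial configuration and then join the offline solution. It contributes at most $(2c+1)Z$.

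By (11), the expected contribution of this block is at most $(16c+1)a_j+2c+1$.

Apply Lemma 1 at each of the $L$ levels and add the results:

$$L\,\mathbb EY\le(96c+2)\,\mathbb EY+\sum_{j<L}\big((16c+1)a_j+2c+1\big).$$

The last sum does not depend on $m$, while $m\le\mathbb EY<\infty$. Letting $m\to\infty$ gives $96c+2\ge L>\log_2k$. ∎
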